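\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ds}{d_{\mathrm{sub}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Spectral Margin of Federated Learning\\ over Wideband Terahertz Uplinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beam squint and molecular absorption give every client of a terahertz (THz) network its own pattern of spectral holes. The convergence bound of Baydas and Akan for federated learning (FL) on such links pays for the channel at order $1/\sqrt T$ in the number of rounds $T$, through the harmonic mean of the subcarrier SNRs. We show that the governing quantity is instead a \emph{spectral margin} $\Gamma$: the distance from the origin to the convex hull of the clients' weighted amplitude profiles. For $N$ clients with arbitrary, possibly overlapping profiles, an uncoded two-layer protocol removes the channel from the $1/\sqrt T$ term and has no bias floor. With exact gradients and bounded jitter, its rate is $\widetilde O((1+1/(N\Gamma))/T)$. In the noise-limited regime and in high dimension, a converse covering all codes and feedback strategies matches this rate within $O(\sqrt{\log N})$, and within a constant when the clients' total SNRs are comparable. The optimal aggregation gain is $\sqrt N$ on separate links, $N$ on a common band, and $N/\sqrt b$ when squint spreads the clients over $b$ disjoint passbands.
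\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{erahertz} links offer the bandwidth needed to train large models by federated learning \cite{mcmahan}, but they are power-limited and strongly frequency-selective. Absorption depends on frequency and distance \cite{jornet}, and beam squint steers different subcarriers in different directions \cite{wang}. The useful part of the band therefore differs from client to client.

Baydas and Akan \cite[Theorem V.2]{baydas} studied the effect on smooth non-convex training. With $m$ participating clients, their $O(1/\sqrt T)$ bound contains the penalty
\begin{equation}\label{eq:old}
\frac1m\sum_{n=1}^{N_c}\frac{\sigma_{\epsilon,n}^2}{(\bar\mu_H^{(n)})^2},
\end{equation}
where $\sigma_{\epsilon,n}^2$ and $\bar\mu_H^{(n)}$ are the noise level and mean gain of subcarrier $n$. Reaching squared gradient norm $\varepsilon$ then takes a number of rounds proportional to \eqref{eq:old} times $\varepsilon^{-2}$, even with exact gradients. One deep hole makes the penalty arbitrarily large, and the SNR weighting proposed as a remedy leaves a bias floor. That work names over-the-air computation (AirComp) as a direction for further study.

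AirComp lets clients share channel uses, so that their sum incurs the receiver noise only once \cite{nazer,amiri,yang}. Precoding and control variates have been used to handle heterogeneous data \cite{sery,gafni}. Recent analyses cover heterogeneous mobile clients \cite{xiang} and non-coherent reception \cite{wen}, with non-convex rates of order $1/\sqrt T$. Information-theoretic limits are known for convex optimization over a flat Gaussian multiple-access channel \cite{jha}.

Faster rates come from the literature on compression. For independent unbiased compressors of relative variance $\omega$, MARINA and DASHA need $O((1+\omega/\sqrt N)/\varepsilon)$ rounds with exact gradients \cite{marina,dasha}. Client momentum keeps compression out of the leading stochastic term \cite{fatkhullin}. These methods apply to separate links, with $\omega$ of the order of the inverse SNR, but their aggregation gain is only $\sqrt N$. The lower bounds of \cite{huang} concern zero-respecting algorithms and worst-case compressors, so they do not limit coding over a physical channel.

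These results leave open the best rate on a band where the clients' usable spectra partly overlap. This paper makes the following contributions:
\begin{itemize}
\item We introduce the spectral margin, which is computed from the SNR matrix by a quadratic program and is positive whenever every client has one usable subcarrier.
\item We give an analog protocol whose channel cost is governed by this margin and, with exact gradients, is of order $\varepsilon^{-1}$ (Theorem~\ref{thm:main}). It uses the loss assumptions of \cite{baydas} and no instantaneous channel knowledge.
\item We prove a converse for every SNR matrix and every protocol (Theorem~\ref{thm:converse}), which nearly matches in the noise-limited regime.
\item We show that pooling the clients' slots, with unchanged airtime and energy, can beat \emph{every} protocol on separate links by a factor of order $\sqrt N$. We also quantify how squint erodes this gain.
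\end{itemize}

Several ingredients are borrowed. The per-client recursion is that of DASHA \cite{dasha}, and refinement through feedback goes back to \cite{sk}. Normalized steps are used to bound gradient increments in SPIDER \cite{spider}. Our combiner is a frequency-domain version of uniform forcing \cite{chen,yang}. The converse adapts hidden chains \cite{carmon}, the entropy-power method of \cite{oohama}, and the perceptron argument \cite{novikoff}. The new elements are a second recursion in which the per-client reception errors cancel exactly, and a splitting of the receiver noise which shows that the resulting margin is a limit for all protocols.

Sec.~\ref{sec:system} and Sec.~\ref{sec:channel} describe the learning problem and the uplink. Sec.~\ref{sec:error} bounds the error of one transmission, and Sec.~\ref{sec:theory} gives the protocol and both theorems. Sec.~\ref{sec:design} and Sec.~\ref{sec:num} draw the physical consequences, and Sec.~\ref{sec:conclusion} concludes. The main proofs are in the appendices.

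\section{System Model}\label{sec:system}

\subsection{Learning Topology}

A server and $N\ge2$ clients minimize $f=\frac1N\sum_i f_i$ over $\R^d$, starting from $w_0$ with $f(w_0)-\inf f\le\Delta$. An oracle call by client $i$ at $w$ returns an unbiased estimate $g_i(w)$ of $\nabla f_i(w)$, using fresh independent randomness. As in \cite{baydas}, we assume:
\begin{align*}
\text{A1: }&\|\nabla f_i(w)-\nabla f_i(w')\|\le L\|w-w'\|,\\
\text{A2: }&\E\|g_i(w)-\nabla f_i(w)\|^2\le\sigma^2,\\
\text{A3: }&\tfrac1N\textstyle\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le G^2.
\end{align*}
The goal is an output $\hat w$ with $\E\|\nabla f(\hat w)\|^2\le\varepsilon$.

\subsection{Rounds and Information Structure}

In one round, each client makes up to $K$ oracle calls, the clients transmit, and the server broadcasts over an error-free downlink of unlimited rate. The parties have memory and common randomness. They know the problem constants and the channel statistics, but not the current channel realization. The server has no oracle.

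We write $[N]=\{1,\dots,N\}$. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants that may change between lines.

\section{THz Channel Model and the Spectral Margin}\label{sec:channel}

\subsection{Received Signal Model}

There are $N_c$ subcarriers, each carrying $\ds$ real symbols per round. Client $i$ has power budget $P_i^{(n)}$ and mean gain $\mu_{H,i}^{(n)}\ge0$ on subcarrier $n$. The mean gain accounts for path loss, absorption and squint. Let $s_{i,n}$ be $P_i^{(n)}(\mu_{H,i}^{(n)})^2$ divided by the noise variance per symbol. After normalization, the server receives
\begin{equation}\label{eq:channel}
Y_t^{(n)}=\sum_{i=1}^N\sqrt{s_{i,n}}\,\widetilde H_{i,t}^{(n)}X_{i,t}^{(n)}+Z_t^{(n)},
\qquad \E\|X_{i,t}^{(n)}\|^2\le\ds .
\end{equation}
The noise symbols are independent, with mean $0$ and variance $1$. The scalars $\widetilde H_{i,t}^{(n)}$ model jitter, fading and blockage, and have mean $1$ and variance at most $\sigma_H^2$.\footnote{If the jitter variance depends on $n$, one may switch off the subcarriers where it exceeds twice its average. At least half of the band remains.} They are independent of the noise and independent across clients and rounds. Their correlation across subcarriers is arbitrary.

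The \emph{separate links} of \cite{baydas} are a special case: each client gets its own copy of the band, with $d$ symbols in total, and has zero power on the other copies.

\subsection{Profiles and Margin}

The received power per symbol on subcarrier $n$ is at most
\[
\Omega_n=1+(1+\sigma_H^2)\Big(\sum_i\sqrt{s_{i,n}}\Big)^2 .
\]
Define the \emph{profile} $h_i\in\R^{N_c}$ and the \emph{total SNR} $\gamma_i$ of client $i$ by
\[
h_{i,n}=\sqrt{\frac{\ds}{d}\,\frac{s_{i,n}}{\Omega_n}},\qquad \gamma_i=\|h_i\|^2 .
\]
We assume only that $\gamma_{\min}=\min_i\gamma_i>0$. The \emph{spectral margin} of a nonempty set $S$ of clients is
\begin{equation}\label{eq:margin}
\Gamma(S)=\operatorname{dist}\big(0,\operatorname{conv}\{\sqrt{\gamma_i}\,h_i:i\in S\}\big),
\qquad \Gamma=\Gamma([N]).
\end{equation}
Group the clients into the nonempty classes $S_j=\{i:2^{-j}\le\gamma_i<2^{1-j}\}$, $j\in\mathbb Z$, and put $\Gamma_j=\Gamma(S_j)$. The penalty that will replace \eqref{eq:old} is
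\begin{equation}\label{eq:psi}
\Psi=\frac1N\Big(\sum_j\Gamma_j^{-2}\Big)^{1/2}.
\end{equation}
Let $\nu\le2+\log_2N$ be the number of classes that contain a client with $\gamma_i\le N\gamma_{\min}$. The next lemma shows that $\Psi$ equals $1/(N\Gamma)$ up to a factor $\sqrt{2\nu}$.

\begin{lemma}[Properties of the margin]\label{lem:margin}
For every nonempty $S$,
\begin{equation}\label{eq:qp}
\Gamma(S)^{-2}=\min\big\{\|\mathbf c\|^2:\ \mathbf c\ge0,\ \ip{\mathbf c}{h_i}\ge\gamma_i^{-1/2}\ \text{for all } i\in S\big\}.
\end{equation}
The function $S\mapsto\Gamma(S)^{-2}$ is nondecreasing and subadditive. It is additive over groups that use disjoint subcarriers, and $\Gamma(\{i\})=\gamma_i$. Moreover,
\begin{equation}\label{eq:sandwich}
\gamma_{\min}^{-2}\le\Gamma^{-2}\le N^2\Psi^2\le2\nu\max_j\Gamma_j^{-2}\le2\nu\,\Gamma^{-2}.
\end{equation}
\end{lemma}

\section{Two-Layer Transmission and Error Decomposition}\label{sec:error}

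\subsection{Private and Common Codes}

Suppose client $i$ must send a vector $x_i\in\R^d$, with $\E\|x_i\|^2\le1$, during $r$ rounds. Let $\tau$ index the symbol positions of these rounds, and let $n(\tau)$ be the subcarrier of position $\tau$. For every $\tau$, draw independent standard Gaussian vectors in $\R^d$: a \emph{private code} $p_{i,\tau}$ for each client and a \emph{common code} $q_{j,\tau}$ for each class. The server knows all codes.

Let $\mathbf c_j$ be $2^{(1-j)/2}$ times the minimizer of \eqref{eq:qp} for $S_j$. Then $\|\mathbf c_j\|^2=2^{1-j}\Gamma_j^{-2}$, and $\beta_i=1/\ip{\mathbf c_j}{h_i}\le1$ for $i\in S_j$. Client $i\in S_j$ sends
\begin{equation}\label{eq:tx}
X_{i,\tau}=\tfrac1{\sqrt2}\ip{p_{i,\tau}+\beta_iq_{j,\tau}}{x_i}.
\end{equation}
From the same received symbols, the server estimates each vector and each class sum $\Sigma_j=\sum_{i\in S_j}x_i$:
\begin{equation}\label{eq:rx}
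\hat x_i=\frac{\sqrt2}{r\sqrt{d\,\ds}}\sum_\tau\frac{h_{i,n(\tau)}}{\gamma_i\sqrt{\Omega_{n(\tau)}}}\,Y_\tau\,p_{i,\tau},
\qquad
\hat\Sigma_j=\frac{\sqrt2}{r\sqrt{d\,\ds}}\sum_\tau\frac{\mathbf c_{j,n(\tau)}}{\sqrt{\Omega_{n(\tau)}}}\,Y_\tau\,q_{j,\tau}.
\end{equation}
No individual subcarrier gain is inverted.

\subsection{Bias and Second-order Error}

\begin{lemma}[Error of one transmission]\label{lem:tx}
Let the $x_i$ be determined before the $r$ rounds and their codes. Then \eqref{eq:tx} meets the power constraint, and the estimates \eqref{eq:rx} are conditionally unbiased given the past. For all deterministic real weights $\omega_j$,
\[
\E\|\hat x_i-x_i\|^2\le\frac{6/\gamma_i+\sigma_H^2}{r},
\qquad
\E\Big\|\sum_j\omega_j(\hat\Sigma_j-\Sigma_j)\Big\|^2\le\sum_j\omega_j^2V_j,
\]
where $V_j=\big(12\cdot2^{-j}\Gamma_j^{-2}+\sigma_H^2|S_j|\big)/r$.
\end{lemma}

\section{Aggregate Statistics and Convergence}\label{sec:theory}

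\subsection{The Aggregation Rule}

Set
\begin{equation}\label{eq:R}
\Theta=\Psi+\sigma_H^2,\qquad
R=1+\Theta+\frac{\sigma^2}{NK\varepsilon}+\Big(\frac{\Theta^2\sigma^2}{K\varepsilon}\Big)^{1/3},\qquad r=\lceil16R\rceil .
\end{equation}
Class $j$ uses the forgetting rate $a_j=\min\{1,r2^{-j}/96\}$ and the deterministic scales
\[
\Lambda_{j,k}^2=4\lambda^2+G_0^2(1-a_j/2)^k,\qquad
\lambda^2=3\varepsilon+\frac{6\sigma^2}{Kr},\qquad
G_0^2=4L\Delta+2NG^2+\frac{\sigma^2}{Kr}.
\]
The server keeps a vector $u_{i,k}$ for each client and a vector $U_{j,k}$ for each class. All vectors with index $k=-1$ are zero. Iteration $k\ge0$ takes $2r$ rounds:
\begin{enumerate}
\item During $r$ rounds, client $i$ computes the average $g_{i,k}$ of $Kr$ stochastic gradients at $w_k$.
\item During the next $r$ rounds, client $i\in S_j$ sends $x_{i,k}/\Lambda_{j,k}$ by \eqref{eq:tx}, where
\[
x_{i,k}=g_{i,k}-(1-a_j)g_{i,k-1}-a_ju_{i,k-1}.
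\]
\item The server multiplies the estimates \eqref{eq:rx} by $\Lambda_{j,k}$, obtaining $\hat x_{i,k}$ and $\hat\Sigma_{j,k}$. It updates
\begin{equation}\label{eq:rec}
u_{i,k}=u_{i,k-1}+\hat x_{i,k},\qquad
U_{j,k}=(1-a_j)U_{j,k-1}+a_j\sum_{i\in S_j}u_{i,k-1}+\hat\Sigma_{j,k},
\end{equation}
and sets $\hat g_k=\frac1N\sum_jU_{j,k}$.
\item During the first $I_0=\lceil2\log(2+G_0^2/\lambda^2)/\min_ja_j\rceil$ iterations, $w_{k+1}=w_k$. Afterwards,
\[
w_{k+1}=w_k-\frac{\sqrt\varepsilon}{L}\,\frac{\hat g_k}{\|\hat g_k\|},
\]
with no move if $\hat g_k=0$. The downlink delivers $w_{k+1}$ and $u_{i,k}$ to client $i$.
\end{enumerate}
After the warm-up, the protocol runs $I=2\lceil L\Delta/\varepsilon\rceil$ iterations. It outputs $\hat w=w_k$, where $k$ is uniform among the $I/2$ of these iterations with the smallest $\|\hat g_k\|$.

\subsection{Variance}

The private layer keeps $u_{i,k}$ near $g_{i,k}$. This makes $x_{i,k}$ small, so it can be amplified within the power budget. The errors of that layer are large, but they cancel in $U_{j,k}$, because the server adds back exactly the vectors that the clients subtracted.

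\begin{lemma}[Error of the aggregate]\label{lem:track}
For all $k\ge0$ and $i\in S_j$, we have $\E\|x_{i,k}\|^2\le\Lambda_{j,k}^2$. For all $k\ge I_0$,
\[
\E\Big\|\hat g_k-\frac1N\sum_ig_{i,k}\Big\|^2\le C\Big(\frac1N+\frac{\Theta^2}{r^2}\Big)\Big(\varepsilon+\frac{\sigma^2}{Kr}\Big).
\]
\end{lemma}

\subsection{Non-convex Convergence}

\begin{theorem}[Convergence under the spectral margin]\label{thm:main}
Assume A1--A3 and $0<\varepsilon\le L\Delta$. The protocol, run with a sufficiently small absolute constant multiple of $\varepsilon$, meets the power constraint in every round. It achieves $\E\|\nabla f(\hat w)\|^2\le\varepsilon$ in
\begin{equation}\label{eq:main}
T\le C\,\frac{L\Delta}{\varepsilon}\left[1+\Theta+\frac{\sigma^2}{NK\varepsilon}+\Big(\frac{\Theta^2\sigma^2}{K\varepsilon}\Big)^{1/3}\right]+T_0
\end{equation}
rounds, where $\Theta=\Psi+\sigma_H^2$ and
\[
T_0=C\big(R+\gamma_{\min}^{-1}\big)\log\Big(2+\frac{L\Delta+NG^2}{\varepsilon}\Big).
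\]
\end{theorem}

Since $\gamma_{\min}^{-1}\le N\Psi$, the warm-up $T_0$ is absorbed by the first term as soon as
\begin{equation}\label{eq:small}
L\Delta/\varepsilon\ge N\log\big(2+(L\Delta+NG^2)/\varepsilon\big).
\end{equation}
For large $T$, the theorem therefore reads
\begin{equation}\label{eq:rate}
\E\|\nabla f(\hat w)\|^2\le C\left[\sqrt{\frac{L\Delta\sigma^2}{NKT}}
+\Big(\frac{L\Delta}{T}\Big)^{3/4}\Big(\frac{\Theta^2\sigma^2}{K}\Big)^{1/4}
+\frac{L\Delta(1+\Theta)}{T}\right].
\end{equation}
In contrast to \cite{baydas}, thermal noise and jitter are absent from the $1/\sqrt T$ term, exact nulls are allowed, and $G$ enters only through a logarithm in the warm-up. The first term is optimal in high dimension, since $\Omega(L\Delta\sigma^2/\varepsilon^2)$ stochastic gradients are necessary even on a single machine \cite{arjevani}.

The price is client memory and a downlink that carries more than the model. The guarantee also concerns a selected iterate, whereas \cite{baydas} averages over iterates. On separate links, a limit of $m$ active clients per round can be met by serving the clients in turn, which multiplies $T$ by $\lceil N/m\rceil$.

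\subsection{Converse}

Let $\Omega_n'=1+\log\Omega_n$ if at most one client has $s_{i,n}>0$, and let $\Omega_n'=\Omega_n$ otherwise. Put
\[
\Xi=(1+\sigma_H^2)\max_n\Omega_n' .
\]
We call the uplink \emph{noise-limited} when $\Xi=O(1)$. For bounded jitter, this holds for every gain pattern once a fixed energy per round is spread over enough symbols. On separate links, $\Xi$ grows only logarithmically with the SNR.

\begin{theorem}[Converse for all protocols]\label{thm:converse}
Let the noise in \eqref{eq:channel} be Gaussian, and suppose that
\[
\varepsilon\le\frac{c\min\{L\Delta,G^2\}}{N},\qquad
d\ge C\Big(\frac{L\Delta}{\varepsilon}\Big)^2\log\frac{KTL\Delta}{\varepsilon}.
\]
Consider any $T$-round protocol. It may use adaptive queries that return exact values and gradients, arbitrary encoders and feedback, and knowledge of the gains after each transmission. Suppose that it meets the power constraint and achieves $\E\|\nabla f(\hat w)\|^2\le\varepsilon$ on all losses satisfying A1, A3 and $f(w_0)-\inf f\le\Delta$. Then
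\begin{equation}\label{eq:converse}
T\ge c\,\frac{L\Delta}{\varepsilon}\Big(1+\frac{\Psi}{\Xi\sqrt\nu}\Big).
\end{equation}
\end{theorem}

Take exact gradients and a noise-limited uplink, and assume \eqref{eq:small} and the conditions above. The optimal number of rounds $T^\star$ then satisfies
\[
c\,\frac{L\Delta}{\varepsilon}\Big(1+\frac{\Psi}{\sqrt\nu}\Big)\le T^\star\le C\,\frac{L\Delta}{\varepsilon}(1+\Psi).
\]
The gap is $O(\sqrt{\log N})$ for every such SNR matrix. If the total SNRs $\gamma_i$ are within a constant factor of each other, then, whatever the shapes of the profiles,
\begin{equation}\label{eq:law}
T^\star\asymp\frac{L\Delta}{\varepsilon}\Big(1+\frac1{N\Gamma}\Big).
\end{equation}

\section{Design Conditions and Physical Scaling}\label{sec:design}

\subsection{Margins of Three Uplink Geometries}

In the setting of \eqref{eq:law}, a budget of $T\gtrsim L\Delta/\varepsilon$ rounds suffices if and only if $\Gamma\gtrsim L\Delta/(N\varepsilon T)$, up to constants. We now evaluate the margin for three designs.

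\begin{proposition}[Explicit penalties]\label{prop:design}
In parts 1 and 2, $N_c$ counts the subcarriers of one copy of the band.
\begin{enumerate}
\item \emph{Separate links.} If each client has its own slot of $d$ symbols, then
\[
\Psi=\frac1N\Big(\sum_i\gamma_i^{-2}\Big)^{1/2},\qquad
\gamma_i=\frac1{N_c}\sum_n\frac{s_{i,n}}{1+(1+\sigma_H^2)s_{i,n}} .
\]
\item \emph{Pooled slots.} Suppose all clients have SNRs $s_n$ in part 1. If each spreads the same energy over all $N$ slots, then
\[
\Psi^{-1}=\frac1{N_c}\sum_n\frac{Ns_n}{1+(1+\sigma_H^2)Ns_n}.
\]
\item \emph{Squinted passbands.} Suppose each profile is constant on $W$ consecutive subcarriers and zero elsewhere, with $\gamma_i=\gamma$. Let $b$ be the largest number of pairwise disjoint passbands. Then
\[
\frac{\sqrt b}{N\gamma}\le\Psi\le\frac{\sqrt{3b}}{N\gamma}.
\]
\end{enumerate}
\end{proposition}

\subsection{Scaling Insights}

\subsubsection{Spectral Holes and Bandwidth}
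Parts 1 and 2 involve \emph{arithmetic} means of saturated SNRs. By Jensen's inequality, part 2 gives
\[
\Psi\le1+\sigma_H^2+\frac1{NN_c}\sum_n s_n^{-1}.
\]
The inverse-SNR sum behind \eqref{eq:old} is thus only an upper estimate of the penalty. Adding a subcarrier while keeping the other powers cannot decrease $\Gamma$, since it appends a nonnegative coordinate to every profile.

\subsubsection{Aggregation Gain and Beam Squint}
Take $s_n=1/N$, bounded jitter and exact gradients. On separate links, Theorem~\ref{thm:main} recovers the order $\sqrt N L\Delta/\varepsilon$ of \cite{marina,dasha}, and Theorem~\ref{thm:converse} shows that no code does better. With pooled slots, $O(L\Delta/\varepsilon)$ rounds suffice, as on a perfect channel. Part 3 interpolates between the two cases: splitting the clients over $b$ beams multiplies the penalty by about $\sqrt b$.

\subsubsection{Power Allocation}
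Consider the wideband limit $\Omega_n\to1$. Let $B_{i,n}$ be the total SNR of client $i$ when all its energy is on subcarrier $n$. Energy fractions $\alpha_{i,n}$ then give $h_{i,n}^2=\alpha_{i,n}B_{i,n}$. The best fixed allocation satisfies
\[
\tfrac14\mathsf v\le\max_\alpha\Gamma^2\le\mathsf v,\qquad
\mathsf v=\max_{\mathbf c\ge0,\ \|\mathbf c\|=1}\ \min_i\ \Big(\max_nB_{i,n}\Big)\sum_n\mathbf c_n^2B_{i,n},
\]
which is a linear program in the variables $\mathbf c_n^2$. To see this, write \eqref{eq:qp} as $\Gamma=\max_{\mathbf c}\min_i\sqrt{\gamma_i}\ip{\mathbf c}{h_i}$ over nonnegative unit vectors. The upper bound is the Cauchy--Schwarz inequality. For the lower bound, put half of the energy on the client's best subcarrier and distribute the other half in proportion to $\mathbf c_n^2B_{i,n}$.

\section{Numerical Illustration}\label{sec:num}

The table evaluates the formulas of Proposition~\ref{prop:design}; it is not a training experiment. We take $N=100$, $N_c=128$ and $\sigma_H=0$, with an SNR of $-20$~dB outside the holes and $-80$~dB inside them.
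\begin{center}
\begin{tabular}{c|ccc}
Holes & $\frac1{NN_c}\sum_ns_n^{-1}$ & $\Psi$, separate & $\Psi$, pooled\\[2pt]\hline
0 & $1$ & $10.1$ & $2.00$\\
1 & $7.8\times10^3$ & $10.2$ & $2.02$\\
64 & $5.0\times10^5$ & $20.2$ & $4.00$
\end{tabular}
\end{center}
The inverse-SNR column corresponds to \eqref{eq:old} and multiplies $\varepsilon^{-2}$ in the round count. The other two columns multiply $\varepsilon^{-1}$.

\section{Conclusion}\label{sec:conclusion}

The analysis gives three conclusions for FL on wideband THz uplinks:
\begin{itemize}
\item \textit{The Margin Law:} The cost of a noise-limited uplink is set by the spectral margin, which depends on both the strength and the overlap of the profiles.
\item \textit{No Bias Is Needed:} Feedback lets a fixed transmit power reach any accuracy on the original objective, even with exact nulls.
\item \textit{The Price of Squint:} Separating the clients into $b$ passbands reduces the optimal aggregation gain from $N$ to $N/\sqrt b$.
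\end{itemize}
We have not closed the factor $\sqrt\nu$, and we do not claim that the middle term of \eqref{eq:rate} is optimal. The bounds also need not match on shared subcarriers at high SNR, or when power budgets may be moved adaptively between subcarriers.

\appendices

\section{Proofs of Lemma~\ref{lem:margin} and Proposition~\ref{prop:design}}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $v$ be the point of minimum norm in the convex hull in \eqref{eq:margin}. It is nonnegative and nonzero, and $\ip{v}{\sqrt{\gamma_i}h_i}\ge\|v\|^2$ for $i\in S$. Hence $v/\|v\|^2$ is feasible in \eqref{eq:qp}. Every feasible $\mathbf c$ has $\ip{\mathbf c}{v}\ge1$, so $\|\mathbf c\|\ge1/\|v\|$. This proves \eqref{eq:qp}.

Monotonicity and the value on singletons follow from \eqref{eq:margin}. The coordinatewise maximum of feasible vectors for two sets is feasible for their union, which gives subadditivity. If the two sets use disjoint subcarriers, the program separates, which gives additivity.

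Only the third inequality of \eqref{eq:sandwich} remains. By subadditivity, the classes not counted by $\nu$ contribute at most $N(N\gamma_{\min})^{-2}\le\max_j\Gamma_j^{-2}$ to $\sum_j\Gamma_j^{-2}$. The others contribute at most $\nu\max_j\Gamma_j^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Part 1 follows from additivity, with $\ds=d/N_c$. In part 2, $\ds=Nd/N_c$ and the SNR per symbol is $s_n/N$. The profiles are equal, so $\Psi^{-1}=N\gamma_1$.

In part 3 there is one class. The $b$ disjoint passbands give $\Gamma^{-2}\ge b/\gamma^2$. Every passband meets one of them, so their extensions by $W$ on each side cover all passbands. The vector equal to $1/(\gamma\sqrt W)$ on these extensions is feasible in \eqref{eq:qp}, and its squared norm is at most $3b/\gamma^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:tx}}

\begin{proof}
We have $\E X_{i,\tau}^2=\frac12(1+\beta_i^2)\E\|x_i\|^2\le1$. The current gains are independent of the inputs, so Minkowski's inequality gives $\E Y_\tau^2\le\Omega_{n(\tau)}$.

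\emph{Step 1: Mean and jitter.}
Condition on the past and on the gains of the $r$ rounds. Averaging over the codes and the noise, the mean of $\hat\Sigma_j$ is $\sum_{i\in S_j}\zeta_ix_i$, where
\[
\zeta_i=\frac1r\sum_t\sum_n\beta_i\mathbf c_{j,n}h_{i,n}\widetilde H_{i,t}^{(n)} .
\]
The weights $\beta_i\mathbf c_{j,n}h_{i,n}$ are nonnegative and sum to one over $n$. Thus $\E\zeta_i=1$ and $\operatorname{Var}\zeta_i\le\sigma_H^2/r$, whatever the correlation across subcarriers. The $\zeta_i$ are independent of each other and of the past. This proves unbiasedness, and it shows that the conditional mean contributes at most $\sum_j\omega_j^2\sigma_H^2|S_j|/r$ to the error.

\emph{Step 2: Noise and interference.}
Put $q_\tau=\sum_j\omega_j\mathbf c_{j,n(\tau)}q_{j,\tau}$. Under the same conditioning, the vectors $Y_\tau q_\tau$ are independent across $\tau$. If we also condition on the noise, then $Y_\tau$ and each coordinate of $q_\tau$ are Gaussian. Any Gaussian variable $V$ satisfies $\E V^4\le3(\E V^2)^2$. The Cauchy--Schwarz inequality therefore yields
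\[
\E\big[Y_\tau^2\|q_\tau\|^2\big]\le3d\,\Omega_{n(\tau)}\sum_j\omega_j^2\mathbf c_{j,n(\tau)}^2 .
\]
Each subcarrier has $r\ds$ positions. So the expected conditional variance of $\sum_j\omega_j\hat\Sigma_j$ is at most $\frac6r\sum_j\omega_j^2\|\mathbf c_j\|^2$. Adding Step 1 gives the stated $V_j$.

For $\hat x_i$, repeat both steps for the single client $i$, with code $p_{i,\tau}$, combiner $h_i/\gamma_i$, and $1$ in place of $\beta_i$.
\end{proof}

\section{Proof of Lemma~\ref{lem:track}}

\begin{proof}
\emph{Step 1: Error recursions.}
Put $e_{i,k}=u_{i,k}-g_{i,k}$ and $E_{j,k}=U_{j,k}-\sum_{i\in S_j}g_{i,k}$, and let $\Sigma_{j,k}=\sum_{i\in S_j}x_{i,k}$. Substitution in \eqref{eq:rec} gives
\begin{align}
x_{i,k}&=g_{i,k}-g_{i,k-1}-a_je_{i,k-1},\notag\\
e_{i,k}&=(1-a_j)e_{i,k-1}+(\hat x_{i,k}-x_{i,k}),\notag\\
E_{j,k}&=(1-a_j)E_{j,k-1}+(\hat\Sigma_{j,k}-\Sigma_{j,k}).\label{eq:E}
\end{align}

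\emph{Step 2: Power.}
Every step has length at most $\sqrt\varepsilon/L$. By A1 and A2, $\E\|g_{i,k}-g_{i,k-1}\|^2\le\lambda^2$ for $k\ge1$. Also $\|\nabla f(w_0)\|^2\le2L\Delta$, so A3 gives $\E\|g_{i,0}\|^2\le G_0^2$.

We show by induction on $k$, for all clients together, that
\[
a_j^2\E\|e_{i,k-1}\|^2\le\Lambda_{j,k}^2/4,\qquad \E\|x_{i,k}\|^2\le\Lambda_{j,k}^2 .
\]
Both hold at $k=0$. If they hold at $k$, Lemma~\ref{lem:tx} applies to iteration $k$. Our choices of $a_j$ and $r$ give $(6/\gamma_i+\sigma_H^2)/r\le1/(8a_j)$. By conditional unbiasedness,
\[
a_j^2\E\|e_{i,k}\|^2\le\Big(\frac{(1-a_j)^2}{4}+\frac{a_j}{8}\Big)\Lambda_{j,k}^2
\le\frac{1-a_j/2}{4}\Lambda_{j,k}^2\le\frac{\Lambda_{j,k+1}^2}{4}.
\]
Hence $\E\|x_{i,k+1}\|^2\le2\lambda^2+\Lambda_{j,k+1}^2/2\le\Lambda_{j,k+1}^2$, which completes the induction.

\emph{Step 3: Accumulated error.}
Unroll \eqref{eq:E}. Errors from different iterations are orthogonal, so Lemma~\ref{lem:tx} gives
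\[
\E\Big\|\sum_jE_{j,k}\Big\|^2\le\sum_jV_j\sum_{l=0}^k(1-a_j)^{2(k-l)}\Lambda_{j,l}^2\le\sum_j\frac{V_j}{a_j}\Lambda_{j,k}^2 .
\]
The last step uses $(1-a_j)^{k-l}\Lambda_{j,l}^2\le\Lambda_{j,k}^2$. For $k\ge I_0$, we have $\Lambda_{j,k}^2\le5\lambda^2$.

\emph{Step 4: Summing over classes.}
Since $1/a_j\le1+96\cdot2^j/r$,
\[
\frac{V_j}{a_j}\le C\left(\frac{\Gamma_j^{-2}}{r^2}+\frac{2^{-j}\Gamma_j^{-2}}{r}+\frac{\sigma_H^2|S_j|}{r}+\frac{\sigma_H^22^j|S_j|}{r^2}\right).
\]
Subadditivity gives $\Gamma_j^{-1}\le2^j\sqrt{|S_j|}$, so the second term is at most $|S_j|+\Gamma_j^{-2}/r^2$. The third term is at most $|S_j|$. In the fourth, $2^j\le2/\gamma_{\min}\le2N\Psi$. Therefore
\[
\frac1{N^2}\sum_j\frac{V_j}{a_j}\le C\Big(\frac1N+\frac{\Psi^2+\sigma_H^2\Psi}{r^2}\Big).
\]
Together with Step 3, this proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemmas~\ref{lem:tx} and \ref{lem:track} give the power constraint. Put $\delta_k=\hat g_k-\nabla f(w_k)$. The sampling error of $\frac1N\sum_ig_{i,k}$ has second moment at most $\sigma^2/(NKr)$. By Lemma~\ref{lem:track} and \eqref{eq:R}, $\E\|\delta_k\|^2\le C\varepsilon$ for $k\ge I_0$.

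Let a bar denote the average over the last $I$ iterations. In these iterations, smoothness gives
\[
f(w_{k+1})\le f(w_k)-\frac{\sqrt\varepsilon}{L}\big(\|\hat g_k\|-\|\delta_k\|\big)+\frac{\varepsilon}{2L}.
\]
Telescoping yields $\overline{\|\hat g_k\|}\le\sqrt\varepsilon+\overline{\|\delta_k\|}$ on every sample path. Each of the $I/2$ smallest values of $\|\hat g_k\|$ is at most twice this average. The mean of $\|\delta_k\|^2$ over those indices is at most $2\overline{\|\delta_k\|^2}$. Hence
\[
\E\|\nabla f(\hat w)\|^2\le8\,\E\Big(\sqrt\varepsilon+\overline{\|\delta_k\|}\Big)^2+4\,\E\,\overline{\|\delta_k\|^2}\le C\varepsilon .
\]
The protocol uses $2r(I+I_0)$ rounds. Here $r/\min_ja_j\le r+192/\gamma_{\min}$ and $G_0^2/\lambda^2\le1+2(L\Delta+NG^2)/\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ proves \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}

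\begin{proof}
We select clients whose profiles barely overlap. We then build losses for which the other clients must learn a sequence of random vectors, each held in additive shares by the selected ones. We may assume $w_0=0$.

\emph{Step 1: Selecting the clients.}
Choose a class $S_j$ with the smallest $\Gamma_j$, and put $\gamma=2^{-j}$. Start from $A=\emptyset$ and write $h_A=\sum_{i\in A}h_i$. As long as some $i\in S_j$ has $\ip{h_i}{h_A}<\gamma$, add it to $A$.

Profiles are nonnegative, so no client is added twice. Each addition increases $\|h_A\|^2$ by at most $4\gamma$. At termination, $\gamma^{-3/2}h_A$ is feasible in \eqref{eq:qp} for $S_j$, so $\Gamma_j^{-2}\le4|A|/\gamma^2$. If $|A|>N/2$, keep only the first $\lfloor N/2\rfloor$ clients added. With $M=|A|$ and \eqref{eq:sandwich}, we obtain
\begin{equation}\label{eq:A}
1\le M\le N/2,\qquad \|h_A\|^2\le4M\gamma,\qquad \frac{\sqrt M}{N\gamma}\ge\frac{\Psi}{\sqrt{24\nu}} .
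\end{equation}
Call the members of $A$ \emph{holders} and all other clients \emph{verifiers}.

\emph{Step 2: Splitting the noise.}
For $i\in A$ and $h_{i,n}>0$, put $\pi_{i,n}=h_{i,n}/h_{A,n}$. On each subcarrier used by a holder, write $Z_t^{(n)}=\sum_iZ_{i,t}^{(n)}$ with independent $Z_{i,t}^{(n)}\sim\mathcal N(0,\pi_{i,n}\mathrm{Id})$. Define the split outputs
\[
Y_{i,t}^{(n)}=\sqrt{s_{i,n}}\,\widetilde H_{i,t}^{(n)}X_{i,t}^{(n)}+Z_{i,t}^{(n)} .
\]
Together with the gains, the verifiers' inputs and the noise on the remaining subcarriers, they determine the received signal.

Put $s'_{i,n}=(1+\sigma_H^2)s_{i,n}/\pi_{i,n}$, and define the \emph{cost} of a holder's transmission as
\[
W_{i,t}=\frac12\sum_{n:\,h_{i,n}>0}\big(\ds+\|X_{i,t}^{(n)}\|^2\big)\log(1+s'_{i,n}).
\]
Fix the input, and compare the law of $Y_{i,t}^{(n)}$ given the gain with $\mathcal N(0,(1+s'_{i,n})\pi_{i,n}\mathrm{Id})$. Averaged over the gain, the relative entropy is at most
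\[
\frac{\ds}{2}\log(1+s'_{i,n})+\frac{s'_{i,n}\|X_{i,t}^{(n)}\|^2}{2(1+s'_{i,n})}.
\]
The sum over $n$ is at most $W_{i,t}$. So, given the past, the information carried by a holder's split outputs is at most their expected cost.

We claim that $\ds\log(1+s'_{i,n})\le\Xi\,d\,h_{i,n}h_{A,n}$. On a shared subcarrier, this follows from $\log(1+x)\le x$. On an unshared one, $\pi_{i,n}=1$ and $1+s'_{i,n}=\Omega_n$, and it follows from $\log\Omega\le(1+\log\Omega)(\Omega-1)/\Omega$. By the power constraint and \eqref{eq:A}, every admissible instance satisfies
\begin{equation}\label{eq:budget}
\E\sum_{t=1}^T\sum_{i\in A}W_{i,t}\le T\,\Xi\,d\,\|h_A\|^2\le4T\,\Xi\,dM\gamma .
\end{equation}

\emph{Step 3: The hard function.}
The number of stages $J$, with $2\le J\le L\Delta/\varepsilon$, is fixed in Step 5. Write $w=(y,z)$ with $z=(z_1,\dots,z_J)$. Each $z_l$ has dimension $d_z=\lfloor d/(2J)\rfloor$, and $y$ has dimension $d_y=d-Jd_z\ge d/2$.

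Draw independently uniform unit \emph{keys} $\xi_l\in\R^{d_z}$ and \emph{shares} $v_{l,i}\sim\mathcal N(0,\mathrm{Id}/d_y)$, for $l\in[J]$ and $i\in A$. Put $v_l=M^{-1/2}\sum_{i\in A}v_{l,i}$. Let $\rho\le1/6$ and $\kappa$ be small absolute constants, fixed in Steps 7 and 4 respectively, and set
\[
\epsilon_0=\kappa\rho/4,\qquad\theta=\epsilon_0/\sqrt J .
\]
Let $\mathcal G$ be the event that $\|v_{l,i}\|\le2$ and $|\|v_l\|^2-1|\le\epsilon_0$ for all $l,i$. Chi-square concentration gives $\mathbb P(\mathcal G^c)\le4JNe^{-cd}\le1/10$.

We use three auxiliary functions:
\begin{itemize}
\item A smooth cutoff $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.
\item The radial map $\varphi(x)=\varphi_0(\|x\|)x/\|x\|$. Here $\varphi_0$ is smooth, concave and nondecreasing, equals the identity on $[0,2]$, and is constant on $[3,\infty)$. Thus $\|\varphi\|\le3$ and $\|D\varphi\|\le1$, and $D\varphi$ is $C$-Lipschitz in every dimension.
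\item The function $\Phi$ with $\Phi(0)=0$ and $\Phi'(x)=\min\{1,2(x-\theta)_+\}$.
\end{itemize}
For $B\subseteq[J]$, let the vertex $z^B$ have blocks $\xi_l$ for $l\in B$ and $0$ otherwise. Let $w^B=(v_l,z^B)$ if $B=[l]$ for some $l\ge1$, and $w^B=(0,z^B)$ otherwise. For $B\ne[J]$, let $l(B)=\min([J]\setminus B)$. With $\chi_l(z)=\chi(3\|z-z^{[l]}\|)$, define
\begin{align*}
P(z)&=\sum_l\Big(\tfrac12\|z_l\|^2-\Phi\big(\ip{\xi_l}{\varphi(z_l)}\big)\Big),\\
F_0(w)&=P(z)+\tfrac12\|y\|^2+\tfrac12\sum_l\chi_l(z)^2,\\
F_1(w)&=-\kappa\rho\sum_{B\subsetneq[J]}\chi\big(\|w-w^B\|/\rho\big)\ip{\xi_{l(B)}}{z_{l(B)}},\\
F(w)&=F_0(w)+F_1(w)-\sum_l\chi_l(z)\ip{v_l}{\varphi(y)} .
\end{align*}
Distinct vertices are at distance at least $1$. Hence the $\chi_l$ have disjoint supports, and so do the summands of $F_1$. On the support of summand $B$, we have $\|z_{l(B)}\|\le\rho$. It follows that $\|\nabla F_1\|\le C\kappa\rho$, and that $F_0$ and $F_1$ are $C$-smooth. Also $F(0)=0$, and $\inf F\ge-CJ$ on $\mathcal G$.

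\emph{Step 4: Stationary points.}
We show that, on $\mathcal G$,
\begin{equation}\label{eq:stat}
\|\nabla F(w)\|\le\epsilon_0\quad\Longrightarrow\quad\ip{\xi_J}{\varphi(z_J)}\ge1/2 .
\end{equation}
In this step, $C$ does not depend on $\kappa$ or $\rho$. The hypothesis gives $\|\nabla(F-F_1)(w)\|\le C\kappa\rho$.

Put $v(z)=\sum_l\chi_l(z)v_l$. The $y$-component of this gradient is $y-D\varphi(y)^{\top}v(z)$. Hence $\|y\|<2$, so $\varphi$ is the identity near $y$ and $\|y-v(z)\|\le C\kappa\rho$. The $z$-component is then
\[
\nabla P(z)+\sum_l\big(\chi_l(z)-\ip{v_l}{y}\big)\nabla\chi_l(z).
\]
At most one summand is nonzero, and its coefficient is $\chi_l(z)(1-\|v_l\|^2)+O(\kappa\rho)=O(\kappa\rho)$. Thus $\|\nabla P(z)\|\le C\kappa\rho$.

Block $l$ of $\nabla P$ has norm at least $\|z_l\|-1$, so all $\|z_l\|<2$. That block therefore equals $z_l-\Phi'(\ip{\xi_l}{z_l})\xi_l$. Since $|x-\Phi'(x)|\ge\operatorname{dist}(x,\{0,1\})-2\theta$, some vertex satisfies
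\[
\|z-z^B\|\le\|\nabla P(z)\|+2\theta\sqrt J\le C\kappa\rho .
\]
Fix $\kappa$ small enough. Then all $\chi_l$ are constant near $z$, we have $v(z)=v(z^B)$, and $\|w-w^B\|<\rho/2$.

Suppose $B\ne[J]$, and put $x=\ip{\xi_{l(B)}}{z_{l(B)}}$. The derivative of $F$ along $\xi_{l(B)}$ in block $l(B)$ is
\[
x-\Phi'(x)-\kappa\rho\le\theta-\kappa\rho\le-3\epsilon_0 ,
\]
a contradiction. So $B=[J]$, which proves \eqref{eq:stat}.

\emph{Step 5: The client losses.}
Define
\begin{equation}\label{eq:losses}
\tilde f_i(w)=\frac{\sqrt M}{N}F_0(w)+
\begin{cases}
-\sum_l\chi_l(z)\ip{v_{l,i}}{\varphi(y)},&i\in A,\\[2pt]
\frac{\sqrt M}{N-M}F_1(w),&i\notin A.
\end{cases}
\end{equation}
Their average is $(\sqrt M/N)F$. On $\mathcal G$, each is $C_1$-smooth for an absolute constant $C_1$. The first term is common to all clients, so the left side of A3 is at most $CM/N$. Set
\[
f_i(w)=\frac{LD^2}{C_1}\tilde f_i(w/D),\qquad
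D=\frac{2C_1N\sqrt\varepsilon}{\epsilon_0L\sqrt M},\qquad
J=\Big\lfloor c_1\frac{\sqrt M}{N}\frac{L\Delta}{\varepsilon}\Big\rfloor .
\]
On $\mathcal G$, A1 holds and the left side of A3 is at most $CN\varepsilon\le G^2$. The initial gap is at most $CJN\varepsilon/(L\sqrt M)$, which is at most $\Delta$ for a small absolute $c_1$. The condition on $\varepsilon$ gives $J\ge2$.

Moreover, $\nabla f(w)=(2\sqrt\varepsilon/\epsilon_0)\nabla F(w/D)$. By Markov's inequality, on every instance in $\mathcal G$ the output satisfies $\|\nabla F(\hat w/D)\|\le\epsilon_0$ with probability at least $3/4$. From now on we work in the unscaled coordinates, and we extend the protocol arbitrarily to instances outside the class.

\emph{Step 6: The stages are passed in order.}
For $0\le l<J$, \emph{gate $l$} is the closed ball of radius $\rho$ about $w^{[l]}$, where $[0]=\emptyset$. A gate is \emph{entered} when a verifier queries a point in it. Order the queries by round, then by client, then by time.

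Define \emph{instance $l$} by deleting from \eqref{eq:losses} the terms involving $\Phi$ or $\chi_{l'}$ with block index $l'>l$, and by keeping in $F_1$ only the summands with $B\subsetneq[l]$. It involves no key or share of index above $l$. Its verifier losses do not involve the shares of index $l$ either. Let \emph{run $l$} be the execution on instance $l$, with the same randomness as the real execution.

Call a point \emph{$l$-blind} if $\ip{\xi_{l'}}{\varphi(z_{l'})}<\theta$ for all $l'>l$. Such a point has $\|z_{l'}-\xi_{l'}\|>1/3$ for all $l'>l$. At an $l$-blind query, instance $l$ therefore gives the true answer, unless the query enters gate $l$.

A run has at most $Q=NKT+1$ queries and outputs, and run $l$ is independent of the later keys. By the spherical cap bound and the condition on $d$, with probability at least
\[
1-J^2Q\,e^{-d_z\theta^2/18}\ge9/10,
\]
every query and output of run $l$ is $l$-blind, for all $l<J$. Let $\mathcal E$ be the intersection of this event, $\mathcal G$, and the success event of Step 5. Then $\mathbb P(\mathcal E)\ge1/2$.

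On $\mathcal E$, the real execution agrees with run $l$ up to and including the first query point that enters gate $l$. Such a query exists, since by \eqref{eq:stat} the output is not $l$-blind. For $l\ge1$, a point of gate $l$ is not $(l-1)$-blind, so gate $l-1$ is entered earlier. Let $t_l$ be the round in which gate $l$ is first entered. On $\mathcal E$, we have $t_0\le\dots\le t_{J-1}\le T$.

\emph{Step 7: The cost of one stage.}
For $1\le l<J$, we prove that
\begin{equation}\label{eq:stage}
\mathbb P\Big(\mathcal E\ \text{and}\sum_{t_{l-1}\le t<t_l}\ \sum_{i\in A}W_{i,t}\ge Md\Big)\ge\frac25 .
\end{equation}
Consider the following experiment. Let $t'$ be the round in which run $l-1$ first enters gate $l-1$. If there is no such round, the experiment is empty. Otherwise, keep the rounds before $t'$, and continue from the start of round $t'$ on instance $l$. On $\mathcal E$, we have $t'=t_{l-1}$, and the experiment agrees with the real execution until gate $l$ is entered.

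Let $\mathcal H$ consist of the keys, the shares of index below $l$, all internal randomness of the protocol, and the channel variables of the rounds before $t'$. It determines $t'$ and the state of every party at the start of that round. It is independent of the shares $\mathbf v=(v_{l,i})_{i\in A}$, and the later channel variables are fresh.

Before each transmission, let holder $i$ announce $\min\{M,\lfloor\overline W_i/d\rfloor\}$, where $\overline W_i$ is its cost from round $t'$ up to and including that transmission. If the announcements sum to at least $M$, stop without transmitting. Otherwise continue, ending at the latest after round $T$. The transmissions that take place have total cost at most $2Md$.

Let the transcript $\mathcal T$ contain the announcements, the gains, the split outputs and the noise on the remaining subcarriers. Each holder's announcements form a nondecreasing sequence, so all announcements together have entropy at most $M^2\log(T+1)\le Md$. Step 2 and the chain rule give
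\[
I(\mathbf v;\mathcal T\mid\mathcal H)\le3Md .
\]

Given $\mathcal H$, every action of the server or a verifier is a function of the transcript so far. Every action of holder $i$ is a function of that transcript and of $v_{l,i}$. The split noises are independent, so the likelihood of $\mathcal T$ factorizes over the holders. The shares thus remain independent given $(\mathcal H,\mathcal T)$.

We now use the entropy power inequality in Lieb's form \cite{dct}. It states that the differential entropy $\mathsf h$ of independent vectors satisfies $\mathsf h(M^{-1/2}\sum_{i=1}^MV_i)\ge\frac1M\sum_i\mathsf h(V_i)$. Apply it given $(\mathcal H,\mathcal T)$. Since $v_l$ and its shares have the same prior law,
\[
I(v_l;\mathcal T\mid\mathcal H)\le\frac1M\sum_{i\in A}I(v_{l,i};\mathcal T\mid\mathcal H)=\frac1MI(\mathbf v;\mathcal T\mid\mathcal H)\le3d .
\]

The verifiers' queries in the experiment, including those of its last round, form a list of at most $Q$ points determined by $(\mathcal H,\mathcal T)$. Let $p$ be the probability that one of them has $\|y-v_l\|\le\rho$. Bounding the Gaussian density by its maximum shows that any ball of radius $\rho$ has prior probability at most $(\sqrt e\rho)^{d_y}$. Data processing for this event gives
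\[
p\le\frac{3d+\log2}{\frac d2\log\frac1{\sqrt e\rho}-\log Q}\le\frac1{10},
\]
once $\rho$ is a small enough absolute constant, because $\log Q\le d$.

If $\mathcal E$ holds and the list has no such point, the experiment was stopped in a round before $t_l$. The cost up to and including that round is then at least $Md$. This proves \eqref{eq:stage}.

\emph{Step 8: Summing over stages.}
The intervals in \eqref{eq:stage} are disjoint, and \eqref{eq:budget} holds on every instance in $\mathcal G$. Hence $4T\,\Xi\,dM\gamma\ge\frac25(J-1)Md$. By \eqref{eq:A},
\begin{equation}\label{eq:part1}
T\ge\frac{J-1}{10\,\Xi\gamma}\ge c\,\frac{L\Delta}{\varepsilon}\,\frac{\Psi}{\Xi\sqrt\nu}.
\end{equation}

For the remaining term, repeat Steps 3--6 with any $M=\lfloor N/2\rfloor$ holders. This time give all holders the same share $v_{l,i}=v_l\sim\mathcal N(0,\mathrm{Id}/d_y)$, and replace $\sqrt M$ by $M$ throughout Step 5. The average of the $\tilde f_i$ is now $(M/N)F$. The scaled losses again satisfy the assumptions on $\mathcal G$, with heterogeneity at most $C\varepsilon$, and $J\ge cL\Delta/\varepsilon$.

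In the experiment of Step 7, the verifiers' queries in round $t'$ are determined by $\mathcal H$. They enter gate $l$ with probability at most $Q(\sqrt e\rho)^{d_y}\le1/10$. So $\mathbb P(\mathcal E,\ t_l>t_{l-1})\ge2/5$ for each $l$, and $T\ge\frac25(J-1)\ge cL\Delta/\varepsilon$. Averaging this bound with \eqref{eq:part1} proves \eqref{eq:converse}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{jornet} J. M. Jornet and I. F. Akyildiz, ``Channel modeling and capacity analysis for electromagnetic wireless nanonetworks in the terahertz band,'' \emph{IEEE Trans. Wireless Commun.}, 2011.
\bibitem{wang} B. Wang, M. Jian, F. Gao, G. Y. Li, and H. Lin, ``Beam squint and channel estimation for wideband mmWave massive MIMO-OFDM systems,'' \emph{IEEE Trans. Signal Process.}, 2019.
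\bibitem{baydas} O. T. Baydas and O. B. Akan, ``Federated learning for terahertz wireless communication,'' arXiv:2512.04984, 2025.
\bibitem{nazer} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, 2007.
\bibitem{amiri} M. M. Amiri and D. G\"und\"uz, ``Federated learning over wireless fading channels,'' \emph{IEEE Trans. Wireless Commun.}, 2020.
\bibitem{yang} K. Yang, T. Jiang, Y. Shi, and Z. Ding, ``Federated learning via over-the-air computation,'' \emph{IEEE Trans. Wireless Commun.}, 2020.
\bibitem{sery} T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, ``Over-the-air federated learning from heterogeneous data,'' \emph{IEEE Trans. Signal Process.}, 2021.
\bibitem{gafni} T. Gafni, K. Cohen, and Y. C. Eldar, ``Federated learning from heterogeneous data via controlled air aggregation with Bayesian estimation,'' \emph{IEEE Trans. Signal Process.}, 2024.
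\bibitem{xiang} M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, ``Over-the-air federated learning in heterogeneous mobile wireless networks,'' arXiv:2609.32832, 2026.
\bibitem{wen} H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, ``Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling,'' arXiv:2609.08312, 2026.
\bibitem{jha} S. Jha, ``Fundamental limits of distributed optimization over multiple access channel,'' arXiv:2310.03371, 2023.
\bibitem{marina} E. Gorbunov, K. Burlachenko, Z. Li, and P. Richt\'arik, ``MARINA: Faster non-convex distributed learning with compression,'' in \emph{ICML}, 2021.
\bibitem{dasha} A. Tyurin and P. Richt\'arik, ``DASHA: Distributed nonconvex optimization with communication compression and optimal oracle complexity,'' in \emph{ICLR}, 2023.
\bibitem{fatkhullin} I. Fatkhullin, A. Tyurin, and P. Richt\'arik, ``Momentum provably improves error feedback!'' in \emph{NeurIPS}, 2023.
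\bibitem{huang} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' in \emph{NeurIPS}, 2022.
\bibitem{sk} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback, Part I,'' \emph{IEEE Trans. Inf. Theory}, 1966.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018.
\bibitem{chen} L. Chen, X. Qin, and G. Wei, ``A uniform-forcing transceiver design for over-the-air function computation,'' \emph{IEEE Wireless Commun. Lett.}, 2018.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{oohama} Y. Oohama, ``The rate-distortion function for the quadratic Gaussian CEO problem,'' \emph{IEEE Trans. Inf. Theory}, 1998.
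\bibitem{novikoff} A. B. J. Novikoff, ``On convergence proofs on perceptrons,'' in \emph{Proc. Symp. Mathematical Theory of Automata}, 1962.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
\bibitem{dct} A. Dembo, T. M. Cover, and J. A. Thomas, ``Information theoretic inequalities,'' \emph{IEEE Trans. Inf. Theory}, 1991.
\end{thebibliography}

\end{document}
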